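# Truss Topology Optimization with Unilateral Contact and Positive Gap Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truss under one load case is in frictionless contact with rigid obstacles. Bar volumes and gaps are to be chosen so that the contact forces are uniform and the external work is least. For Hooke's law and zero total gap volume, Klarbring, Petersson, and Rönnqvist obtained an optimal truss by rescaling a solution of a limit design linear program (LP).

We solve the problem for one contact region, every nonnegative gap volume, and every elastic material, symmetric in tension and compression, for which stress times strain is convex in the stress. An optimal truss is a rescaled basic feasible solution of the same LP, selected by an explicit function. The result holds for several regions and gap volumes of either sign if these volumes are only bounded from below.

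For positive gap volume, the selection is NP-hard, even with one contact node. For Hooke's law, rational data, and nonnegative gap volumes, the least work can be approximated in polynomial time within the factor 4/3, and within no smaller factor unless P = NP.

**Key Words.** Unilateral contact, truss topology design, gap volume, basic solutions, nonlinear elasticity, computational complexity.

## 1. Introduction

In the ground structure approach, a truss is designed by distributing material over a given set of potential bars. Dorn, Gomory, and Greenberg (Ref. 1) posed the plastic version as an LP, whose basic solutions are statically determinate trusses. For one load case, a solution of this LP can be rescaled into an elastic truss of least external work; see Achtziger, Bendsøe, Ben-Tal, and Zowe (Ref. 2). For power-law materials, related optimality criteria are given by Pedersen (Ref. 3).

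Klarbring, Petersson, and Rönnqvist (Ref. 4) carried the rescaling theorem over to unilateral contact and deduced the existence of an optimal design. They treat the gaps as design variables and require a uniform contact force. They assume Hooke's law and a total gap volume $G=0$. The external work is then minus twice the equilibrium potential energy, so that a convex saddle-point problem is available. For $G\ne0$, this identity fails.

Later work on nonzero gaps has taken two directions. Kočvara, Zibulevsky, and Zowe (Ref. 5) and Kanno (Ref. 6) take the potential energy as the measure of stiffness and obtain convex programs. Other objectives have been treated as programs with equilibrium constraints. For these, Patriksson and Petersson (Ref. 7) prove existence results, and Evgrafov and Patriksson (Ref. 8) study the convergence of approximations.

The present work keeps the objective of Ref. 4, the external work. For a point load, it is proportional to the deflection under the load, including the part due to the closing of gaps. To our knowledge, its global minimizers have not been characterized for trusses with $G>0$. For one load case, frictionless contact, and the symmetric elastic laws of Section 2, we prove the following:

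- (i) Suppose that the load can be equilibrated and that stress times strain is convex in the stress. For one contact region and $G\ge0$, the least work is the minimum of an explicit function over the basic solutions of the limit design LP. Every minimizer rescales to an optimal truss. The same holds for any number of regions when the gap volumes are only bounded from below (Theorem 5.1).
- (ii) Under the same two assumptions, the rescaling theorem of Ref. 4 holds for any number of regions and all nonnegative gap volumes that satisfy an explicit smallness condition (Theorem 6.1).
- (iii) Without convexity, and for arbitrary gap volumes, an optimal truss of volume at most $V$ exists exactly when the static and kinematic constraints are separately feasible. It can be taken statically determinate (Theorem 7.1).
- (iv) For nonnegative gap volumes, a convex program gives a design within a factor $\alpha$ of the least work. This factor depends only on the material and equals $4/3$ for Hooke's law. For every material and every rational $G>0$, any smaller factor is NP-hard to achieve, even with one contact node (Theorems 6.2 and 8.1).

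Section 9 shows that the formula in (i) can fail without convexity, for a prescribed negative gap volume, and for two prescribed gap volumes.

Two ideas are borrowed. Removing redundant bars while the strains are held fixed is classical; see Barta (Ref. 9). Here it is applied to bars and contact forces together. The constant $\alpha$, and the inequality behind the upper bound in (iv), come from the theory of traffic equilibria; see Roughgarden (Ref. 10) and Correa, Schulz, and Stier-Moses (Ref. 11). Bhaskar, Ligett, and Schulman (Ref. 12) and Gairing, Harks, and Klimm (Ref. 13) used them for road network design under a budget, and showed that $4/3$ is best possible there for affine delays. Our reduction is a different one and rests on the basic solutions in (i).

## 2. State Problem

The ground structure has $m$ bars, with lengths $l_i>0$ and volumes $t_i\ge0$. Displacements are small, and the components not prescribed to be zero form a vector $u\in\mathbb R^n$. The elongation of bar $i$ is $\gamma_i^Tu$, and $B$ is the matrix with rows $\gamma_i^T$.

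The material is described by its strain $\varepsilon(\sigma)$ at stress $\sigma$. Throughout, the law $\varepsilon:\mathbb R\to\mathbb R$ is odd, continuous, strictly increasing, and onto. Hooke's law is $\varepsilon(\sigma)=\sigma/E$. The stresses and the bar forces $s_i$ are given by
$$\sigma_i(u)=\varepsilon^{-1}(\gamma_i^Tu/l_i),\qquad l_is_i=t_i\sigma_i(u).\tag{1}$$

The contact directions are divided into $z$ regions. Region $j$ has $r_j$ directions, a matrix $C_j$ of obstacle normals, gaps $g_j\in\mathbb R^{r_j}$, and contact forces $p_j\in\mathbb R^{r_j}$. Equilibrium under the load $f$ means that
$$B^Ts=f+\sum_jC_j^Tp_j,\qquad C_ju\le g_j,\quad p_j\le0,\quad p_j^T(C_ju-g_j)=0.\tag{2}$$

## 3. Minimizing External Work with Given Gap Volumes

**3.1. Design Problems.** Let $\mathbf 1$ denote a vector of ones. We prescribe the gap volumes $\mathbf 1^Tg_j=G_j$ and require uniform contact forces $p_j=-\Lambda_j\mathbf 1$. As in Ref. 4, individual gaps may have either sign. If every $r_j=1$, this is the ordinary problem with fixed gaps.

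Let $W$ be the matrix with columns $W_j=C_j^T\mathbf 1$. The gaps can be eliminated as in Theorem 3.1 of Ref. 4.

**Lemma 3.1.** Gaps with volumes $G$ for which (2) holds with $p_j=-\Lambda_j\mathbf 1$ exist if and only if
$$B^Ts+W\Lambda=f,\qquad\Lambda\ge0,\tag{3}$$
$$W^Tu\le G,\qquad\Lambda^T(W^Tu-G)=0.\tag{4}$$

**Proof.** Necessity follows by summing over each region. For sufficiency, take $g_j=C_ju+r_j^{-1}(G_j-W_j^Tu)\mathbf 1$. □

Fix $V>0$. A triplet $(t,u,\Lambda)$ is *admissible for $G$* if $t\ge0$, $\mathbf 1^Tt\le V$, and (1), (3), (4) hold. We consider the problems
$$(\mathcal C_G)\qquad\min f^Tu\quad\text{over triplets admissible for }G,$$
$$(\mathcal C_G^{\ge})\qquad\min f^Tu\quad\text{over triplets admissible for some }G'\ge G.$$
In the second problem, $G$ specifies minimum clearances.

Put $h(\sigma)=\sigma\varepsilon(\sigma)$, an even nonnegative function. Multiplying (3) by $u$ shows that every triplet admissible for $G$ satisfies
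$$f^Tu=\sum_{i=1}^mt_i\,h(\sigma_i(u))+G^T\Lambda.\tag{5}$$

**3.2. Assumptions.** The following assumptions are used only where stated:

- (A1) $f\ne W\Lambda$ for all $\Lambda\ge0$;
- (A2) $Bu=0$ and $W^Tu\le0$ imply $f^Tu\le0$;
- (A3) $h$ is convex on $[0,\infty)$.

The first two are those of Ref. 4. The third holds for Hooke's law, for all power laws $\varepsilon(\sigma)=k\sigma^p$ ($\sigma\ge0$; $k,p>0$), and for their sums, such as the Ramberg–Osgood law.

## 4. Limit Design and Basic Force Systems

A solution $(s,\Lambda)$ of (3) is called a *force system*. By the Farkas lemma, one exists if and only if (A2) holds. The limit design problem is to minimize
$$x(s)=\sum_{i=1}^ml_i|s_i|$$
over the force systems. With $s=\rho^+-\rho^-$ and $\rho^\pm\ge0$, it becomes an LP in standard form.

A force system is *basic* if the vectors $\gamma_i$ with $s_i\ne0$ and $W_j$ with $\Lambda_j>0$ form a linearly independent family. Such a system is statically determinate, contact forces included. The basic force systems correspond to the basic feasible solutions of the LP. They form a finite set $\mathcal B$, which is nonempty under (A2) and does not depend on $G$, $V$, or the material.

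For any force system, define
$$t_i(s)=V\,l_i|s_i|/x(s),\qquad F(s,\Lambda)=x(s)\,\varepsilon\big(x(s)/V\big)+G^T\Lambda,\tag{6}$$
with $t(0)=0$.

For $u$ with $W^Tu\le G$, let $Q(u)$ be the polyhedron of all $(t,\Lambda)\ge0$ such that
$$\sum_{i=1}^mt_i\,\frac{\sigma_i(u)}{l_i}\,\gamma_i+W\Lambda=f,\qquad\Lambda_j=0\ \text{ whenever }W_j^Tu<G_j.$$
Thus $(t,u,\Lambda)$ is admissible for $G$ exactly when $(t,\Lambda)\in Q(u)$ and $\mathbf 1^Tt\le V$. Call a triplet *reduced* if its force system is basic and $t_i=0$ whenever $s_i=0$.

**Lemma 4.1.** Every vertex of $Q(u)$ gives a reduced triplet. Every triplet admissible for $G$ can be replaced by a reduced triplet, admissible for $G$, with the same $u$ and hence the same work.

**Proof.** At a vertex, the columns belonging to positive variables are linearly independent. In particular, $t_i>0$ implies $\sigma_i(u)\ne0$, and so $s_i\ne0$. This proves the first claim.

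For the second, $Q(u)$ is a nonempty polyhedron in the nonnegative orthant. Hence $\mathbf 1^Tt$ attains its minimum on $Q(u)$ at a vertex, and this minimum is at most $V$. □

**Lemma 4.2.** For $(s,\Lambda)\in\mathcal B$, the equations
$$\gamma_i^Tu=\operatorname{sgn}(s_i)\,l_i\,\varepsilon\big(x(s)/V\big)\quad(s_i\ne0),\qquad W_j^Tu=G_j\quad(\Lambda_j>0)\tag{7}$$
have a solution. For any solution $u$, the triplet $(t(s),u,\Lambda)$ is admissible for the gap volumes $G'_j=\max\{G_j,W_j^Tu\}$, and $f^Tu=F(s,\Lambda)$.

**Proof.** The equations are linearly independent. They give $\sigma_i(u)=\operatorname{sgn}(s_i)x(s)/V$ whenever $s_i\ne0$, so (1) holds with $t=t(s)$. If $\Lambda_j>0$, then $W_j^Tu=G_j=G'_j$. Therefore (4) holds for $G'$, and $G'^T\Lambda=G^T\Lambda$. The value of the work follows from (5). □

## 5. Optimal Trusses

Under (A2), put
$$F^*=\min_{(s,\Lambda)\in\mathcal B}F(s,\Lambda).$$
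The following is the main result.

**Theorem 5.1.** Suppose that (A2) and (A3) hold, and let $(s,\Lambda)$ minimize $F$ over $\mathcal B$.

- (a) If $z=1$ and $G\ge0$, then $\operatorname{opt}(\mathcal C_G)=F^*$, and there is a $u$ such that $(t(s),u,\Lambda)$ solves $(\mathcal C_G)$.
- (b) For every $z$ and every $G\in\mathbb R^z$, the same statements hold for $(\mathcal C_G^{\ge})$.

**Proof.** (Lower bound) Let $(\bar t,\bar u,\bar\Lambda)$ be admissible for some $G'\ge G$, with bar forces $\bar s$. By (1), $\sum_i\bar t_i|\sigma_i(\bar u)|=x(\bar s)$. Apply Jensen's inequality with the weights $\bar t_i/V$ at $|\sigma_i(\bar u)|$ and the remaining weight at $0$. Together with (5), this gives
$$f^T\bar u\ge V\,h\big(x(\bar s)/V\big)+G^T\bar\Lambda=F(\bar s,\bar\Lambda).\tag{8}$$
By Lemma 4.1, we may take the triplet to be reduced. Hence $F^*$ is a lower bound for both problems, for all $z$ and $G$.

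(Attainment) Part (b) now follows from Lemma 4.2. For (a), we need a solution of (7) with $W^Tu\le G$. If $\Lambda>0$, this is part of (7).

Let $\Lambda=0$ and $I=\{i:s_i\ne0\}$. If $W$ is not in the span of the $\gamma_i$, $i\in I$, we can add the equation $W^Tu=G$ to (7). Otherwise, write $W=B^Tw$ with $w$ supported on $I$, and set
$$x=x(s),\qquad d=\sum_{i\in I}l_iw_i\operatorname{sgn}(s_i).$$
Every solution of (7) satisfies $W^Tu=d\,\varepsilon(x/V)$.

Suppose that $d\,\varepsilon(x/V)>G$. Since $G\ge0$, we have $d>0$, so that
$$\theta=\min\{s_i/w_i:\ s_iw_i>0\}$$
is well defined and positive. Let the minimum be attained at $i=k$, and put $s'=s-\theta w$.

Then $(s',\theta)$ is a force system with $s'_k=0$. It is basic, because $w_k\ne0$ allows $\gamma_k$ to be exchanged for $W$. No bar force reverses its sign, so $x(s')=x-\theta d<x$. Consequently,
$$F(s',\theta)\le(x-\theta d)\,\varepsilon(x/V)+\theta G<x\,\varepsilon(x/V)=F(s,0).$$
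This contradicts the choice of $(s,0)$. Hence $W^Tu\le G$. □

The next theorem is a converse.

**Theorem 5.2.** Let $z=1$ and $G\ge0$. Suppose that (A1) and (A2) hold and that $h$ is strictly convex on $[0,\infty)$. If $(t,u,\Lambda)$ solves $(\mathcal C_G)$, then $t$ is a convex combination of designs $t(s^k)$, where each $(s^k,\Lambda^k)$ minimizes $F$ over $\mathcal B$.

**Proof.** Decompose the point $(t,\Lambda)$ of $Q(u)$ as
$$(t,\Lambda)=\sum_k\theta_k(t^k,\Lambda^k)+(t',\Lambda').$$
Here the $(t^k,\Lambda^k)$ are vertices, the $\theta_k$ are positive with sum one, and $(t',\Lambda')\ge0$ is a recession direction.

By Lemma 4.1, vertex $k$ has a basic force system $(s^k,\Lambda^k)$. By (A1), $x_k=x(s^k)$ and $V_k=\mathbf 1^Tt^k$ are positive. Using (8) with $V_k$ in place of $V$, and then Theorem 5.1, we get
$$x_k\varepsilon(x_k/V_k)+G\Lambda^k\le f^Tu=F^*\le x_k\varepsilon(x_k/V)+G\Lambda^k.$$
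Thus $V_k\ge V$ for every $k$. Since $\mathbf 1^Tt\le V$, it follows that $V_k=V$ and $t'=0$.

Both inequalities above are therefore equalities. The second says that $(s^k,\Lambda^k)$ minimizes $F$. By strict convexity, the first says that $|\sigma_i(u)|$ is constant on the support of $t^k$. Hence $t^k=t(s^k)$. □

**Remark 5.1.** Under (A1), every design $t(s)$ has volume exactly $V$. The two theorems then also hold with the constraint $\mathbf 1^Tt=V$ of Ref. 4. The same applies to Theorems 6.1, 6.2, and 8.1 below.

## 6. Linear Programming Problems

For a stress level $\tau\ge0$, consider the dual pair
$$(\mathrm{LP})_\tau\qquad\min\ \varepsilon(\tau)\,x(s)+G^T\Lambda\quad\text{over all force systems},$$
$$(\mathrm{LP})_\tau^*\qquad\max\ f^Tu\quad\text{s.t.}\quad|\gamma_i^Tu|\le l_i\varepsilon(\tau)\ \ (i=1,\dots,m),\quad W^Tu\le G.$$
Call a force system $(s,\Lambda)$ *consistent* if it solves $(\mathrm{LP})_\tau$ for $\tau=x(s)/V$.

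**Lemma 6.1.** Let $(s,\Lambda)$ be consistent, and let $u$ solve $(\mathrm{LP})^*_\tau$ for $\tau=x(s)/V$. Then $(t(s),u,\Lambda)$ is admissible for $G$, and $f^Tu=F(s,\Lambda)$.

**Proof.** Dual feasibility and complementary slackness give (4), and also $\gamma_i^Tu=\operatorname{sgn}(s_i)l_i\varepsilon(\tau)$ whenever $s_i\ne0$. The latter yields (1). The work is the common optimal value of the two problems. □

**Lemma 6.2.** Suppose that (A2) holds and that $W^Tu_0\le G$ for some $u_0$. Then the convex function
$$\Theta(x(s))+G^T\Lambda,\qquad\Theta(x)=\int_0^x\varepsilon(\xi/V)\,d\xi,\tag{9}$$
has a minimizer among the force systems, and every minimizer is consistent.

**Proof.** Let $D$ be the set of pairs $(x,y)$ with $x\ge x(s)$ and $y=G^T\Lambda$ for some force system. This is a nonempty polyhedron. With $c_0=\max_i|\gamma_i^Tu_0|/l_i$, its points satisfy $x\ge0$ and
$$y\ge u_0^TW\Lambda=f^Tu_0-s^TBu_0\ge f^Tu_0-c_0x.$$
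Since $\Theta$ grows superlinearly, $\Theta(x)+y$ has compact sublevel sets on $D$ and attains its minimum there. Since $\Theta$ is strictly increasing, these minimizers correspond to those of (9).

At a minimizer $(\hat x,\hat y)$, the first-order condition says that $(\hat x,\hat y)$ minimizes $\varepsilon(\hat x/V)x+y$ on $D$. This is consistency. □

Under (A2), let $x_0$ be the optimal value of the limit design problem. Choose $\Delta>0$ such that no basic force system has $x_0<x(s)<x_0+\Delta$.

**Theorem 6.1.** Suppose that (A2) and (A3) hold and that $G\ge0$, with $z$ arbitrary. Among the solutions of the limit design problem, let $(s^0,\Lambda^0)$ minimize $G^T\Lambda$. If
$$G^T\Lambda^0\le\Delta\,\varepsilon(x_0/V),\tag{10}$$
then $(s^0,\Lambda^0)$ is consistent, and the triplet of Lemma 6.1 solves $(\mathcal C_G)$.

**Proof.** Every $(s,\Lambda)\in\mathcal B$ satisfies
$$F(s,\Lambda)\ge\varepsilon(x_0/V)\,x(s)+G^T\Lambda\ge F(s^0,\Lambda^0).$$
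The first inequality holds because $x(s)\ge x_0$. The second follows from the choice of $\Lambda^0$ if $x(s)=x_0$, and from (10) otherwise.

Problem $(\mathrm{LP})_{x_0/V}$ is bounded below and hence attains its minimum on $\mathcal B$. So $(s^0,\Lambda^0)$ is consistent. The resulting work is at most $F^*$, which is a lower bound by Theorem 5.1(b). □

**Remark 6.1.** For $G=0$, condition (10) holds for every solution of the limit design problem. With Hooke's law, we recover the rescaling theorem of Ref. 4 and the optimal value $x_0^2/(EV)$; the objective there carries a factor $1/2$. Under (A1), $x_0>0$, and (10) holds for all sufficiently small $G\ge0$.

For larger gaps, a consistent system need not be optimal. Following Refs. 10 and 11, define
$$\beta=\sup_{0<\sigma<\tau}\frac\sigma\tau\Big(1-\frac{\varepsilon(\sigma)}{\varepsilon(\tau)}\Big),\qquad\alpha=\frac1{1-\beta}\in(1,\infty].$$
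For a power law, $\beta=p(p+1)^{-(p+1)/p}$. In particular, $\alpha=4/3$ for Hooke's law.

**Theorem 6.2.** Let $G\ge0$ and $\alpha<\infty$. Every triplet $(\hat t,\hat u,\hat\Lambda)$ obtained from Lemma 6.1 satisfies $f^T\hat u\le\alpha\operatorname{opt}(\mathcal C_G)$.

**Proof.** Let $\tau$ be its stress level. Take any triplet $(t,u,\Lambda)$ admissible for $G$, with bar forces $s$ and stresses $\sigma_i$. The dual constraints on $\hat u$ and (5) give
$$
\begin{aligned}
f^T\hat u&=s^TB\hat u+\Lambda^TW^T\hat u\le\sum_it_i|\sigma_i|\varepsilon(\tau)+G^T\Lambda\\
&=f^Tu+\sum_it_i|\sigma_i|\big(\varepsilon(\tau)-\varepsilon(|\sigma_i|)\big)\le f^Tu+\beta V\tau\varepsilon(\tau).
\end{aligned}
$$
Moreover, $V\tau\varepsilon(\tau)=f^T\hat u-G^T\hat\Lambda\le f^T\hat u$. Hence $(1-\beta)f^T\hat u\le f^Tu$. □

## 7. Existence of Solutions

Neither (A1) nor (A3) is needed for existence.

**Theorem 7.1.** For every $z$ and $G\in\mathbb R^z$, problem $(\mathcal C_G)$ has a solution if and only if (A2) holds and the system $W^Tu\le G$ is solvable. In that case, some solution is reduced.

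**Proof.** Necessity follows from (3) and (4). Conversely, Lemmas 6.1 and 6.2 provide an admissible triplet. By Lemma 4.1 and the finiteness of $\mathcal B$, it suffices to fix $(s,\Lambda)\in\mathcal B$ and show that the work attains its infimum over the reduced admissible triplets with this force system, if there are any.

Let $I=\{i:s_i\ne0\}$. If $I$ is empty, the work is the constant $G^T\Lambda$. Otherwise, let $U$ be the polyhedron of all $u$ satisfying (4) for this $\Lambda$, and set
$$e_i(u)=\operatorname{sgn}(s_i)\gamma_i^Tu/l_i,\qquad Z=\Big\{e\in(0,\infty)^I:\ \sum_{i\in I}\frac{l_i|s_i|}{\varepsilon^{-1}(e_i)}\le V\Big\}.$$
By (1), the triplets in question are given by the $u\in U$ with $e(u)\in Z$, with $t_i=l_i|s_i|/\varepsilon^{-1}(e_i)$ for $i\in I$. By (5), their work is
$$\sum_{i\in I}l_i|s_i|e_i+G^T\Lambda.$$

The set $e(U)$ is a polyhedron. The set $Z$ is closed in $\mathbb R^I$, because its defining inequality forces $e_i\ge\varepsilon(l_i|s_i|/V)>0$. The work therefore has compact sublevel sets on $e(U)\cap Z$ and attains its minimum. □

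## 8. Computational Complexity

We now show that the factor in Theorem 6.2 cannot be lowered by any polynomial-time method unless P = NP. We use the NP-completeness of Subset Sum and Set Cover (Ref. 14).

Consider a connected graph $\Gamma$ with vertices $a\ne c$ and integer vertex weights $b_v$ of sum zero. Write $b(S)=\sum_{v\in S}b_v$. Call a vertex set $S$ *balanced* if it induces a connected subgraph, $c\in S$, $a\notin S$, and $b(S)=0$. The instance is *positive* if some balanced set has a connected complement. It is *negative* if there is no balanced set.

**Lemma 8.1.** It is NP-hard to distinguish positive from negative instances. This holds for complete graphs, and it holds for general graphs with polynomially bounded weights.

**Proof.** In both constructions, $b_a$ is chosen to make the weights sum to zero.

Given a Subset Sum instance with target $T$, take the complete graph on $a$, $c$, and one vertex for each number, weighted by that number. Put $b_c=-T$. The balanced sets correspond to the solutions, and all complements are connected.

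Given a Set Cover instance with $\mu$ sets, $\nu$ elements in their union, and bound $K\le\mu$, take one vertex for each set and each element. Join each set to its elements and to $a$ and $c$. Give weight $1$ to the sets and $\mu+1$ to the elements, and put $b_c=-(\mu+1)\nu-K$.

Reduction modulo $\mu+1$ shows that a balanced set contains exactly $K$ sets, and hence all the elements. Since it is connected, these sets form a cover. Conversely, a cover by at most $K$ sets can be enlarged to exactly $K$ sets. Together with $c$ and all the elements, these form a balanced set whose complement is connected through $a$. □

**Theorem 8.1.** Fix a material law, a rational $G>0$, and $\rho$ with $1\le\rho<\alpha$. There is a rational $J>0$ such that it is NP-hard to distinguish
$$\operatorname{opt}(\mathcal C_G)\le J\qquad\text{from}\qquad\operatorname{opt}(\mathcal C_G)>\rho J.$$
This holds for plane trusses with rational data, pin and roller supports, and one contact node, which satisfy (A1) and (A2). One may require either that every pair of nodes be joined by a potential bar, or that all numerators and denominators be polynomially bounded.

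**Proof.** Multiplying the node coordinates, $V$, and $G$ by a common positive factor multiplies $t$, $u$, and the work by that factor. It therefore suffices to treat one rational $G>0$ of our choice.

(Constants) Since $1-\beta<1/\rho$, there are rational numbers $0<\sigma<\tau$ such that, with $\lambda=1-\sigma/\tau$,
$$(1-\lambda)\varepsilon(\sigma)+\lambda\varepsilon(\tau)<\varepsilon(\tau)/\rho.$$
Put $V=1/\tau$. By continuity, we can choose positive rationals $G$ near $\varepsilon(\tau)$, $\eta$ near $0$, and $J$ such that
$$(1-\lambda+\eta)\,\varepsilon(\sigma+\eta\tau)+\lambda G\le J,\qquad\rho J<\min\{G,\varepsilon(\tau)\}.\tag{11}$$

(Construction) Take an instance from Lemma 8.1 with vertices $0,\dots,N-1$, where $a=0$. Define vertical loads by
$$f_a=2b_a+1-\lambda,\qquad f_c=2b_c+\lambda,\qquad f_v=2b_v\quad(v\ne a,c).$$
Place vertex $v$ at $(\delta v^2,\delta v)$, where $\delta=\eta/(5N^4\|f\|_1)$, and prescribe zero horizontal displacement there. Add a pinned node $o=(0,-1)$.

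The bars are the edges of $\Gamma$ and all segments $ov$. If $\Gamma$ is complete, so is the ground structure. The only contact condition is $u_c\le G$.

Each $\gamma_i$ is a nonzero multiple of the signed incidence vector of its bar, with the entry for $o$ deleted. The contact vector $W$ is the incidence vector of one further edge $oc$. Hence a force system is basic exactly when its loaded edges form a forest. Assumption (A1) holds because $f_a\ne0$, and (A2) holds because $B$ has full column rank.

(Positive instances) Let $S$ be balanced with connected complement. Take spanning trees of $S$ and of its complement, the bar $oa$, and the contact edge. Together they form a spanning tree of all the nodes, on which the equilibrium equations have a unique solution. Summing the equations over $S$ gives $\Lambda=\lambda>0$. Summing over the complement shows that the vertical bar $oa$, of length one, carries the force $1-\lambda$.

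Every other bar $vw$ of the tree carries a vertical force of magnitude at most $\|f\|_1$. Its squared length divided by its vertical extent is
$$\delta|v-w|\big(1+(v+w)^2\big)\le5\delta N^3.$$
It therefore contributes at most $5\delta N^3\|f\|_1$ to $x(s)$. There are fewer than $N$ such bars, so $x(s)\le1-\lambda+\eta$.

Since $\Lambda>0$, Lemma 4.2 gives a triplet admissible for $G$. By (11), its work is at most $J$.

(Negative instances) By Lemma 4.1, it suffices to consider a reduced admissible triplet. Delete $o$ from its forest of loaded edges, and let $S$ be the component of $c$.

If $a\in S$, the total load on $S$ is $2b(S)+1$. Otherwise, it is $2b(S)+\lambda$ with $b(S)\ne0$. In both cases its magnitude is at least one. At most one edge of the forest joins $S$ to $o$. By equilibrium, there is such an edge, and it carries this whole load.

If it is the contact edge, then $\Lambda\ge1$, and (5) gives $f^Tu\ge G$. If it is a bar $i$, then $l_i\ge1$ and $|s_i|\ge1$. Hence $|\sigma_i|=l_i|s_i|/t_i\ge1/V=\tau$, and (5) gives
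$$f^Tu\ge l_i|s_i|\,\varepsilon(|\sigma_i|)\ge\varepsilon(\tau).$$
By (11), $\operatorname{opt}(\mathcal C_G)>\rho J$. □

**Corollary 8.1.** Assume Hooke's law, (A2), and $G\ge0$. Let the node coordinates and $f,W,G,V,E$ be rational.

- (a) An admissible triplet with work at most $(4/3)\operatorname{opt}(\mathcal C_G)$ can be computed in polynomial time. Unless P = NP, no smaller constant can be guaranteed.
- (b) For $z=1$, deciding whether $\operatorname{opt}(\mathcal C_G)$ is at most a given rational number is strongly NP-complete.

**Proof.** The vectors $\gamma_i/l_i$ consist of coordinate differences divided by $l_i^2$. Hence (3) has rational coefficients in the variables $l_is_i$.

Minimizing (9) is now a convex quadratic program, which can be solved exactly in polynomial time (Ref. 15). One LP then gives $u$. Theorems 6.2 and 8.1 yield (a).

For (b), Theorem 5.1 shows that a basic force system is a certificate, and it has polynomial size in these variables. Hardness follows from Theorem 8.1. □

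## 9. Examples

All bars below have unit length. Except in Example 9.2, we use Hooke's law with $E=V=1$.

**Example 9.1.** Take two parallel bars whose free ends form one contact region:
$$\gamma_1=(1,0)^T,\quad\gamma_2=(0,1)^T,\quad W=(1,1)^T,\quad f=(3,1)^T.$$
The basic force systems have $\Lambda=0,1,3$, with $F=16,\ 4+G,\ 4+3G$, respectively.

For $G=8$, Theorem 5.1 gives the optimal design $t=(1,0)$, with $u=g=(2,6)$ and work $12$. The energy criterion (9) selects $\Lambda=0$ and $t=(3/4,1/4)$, with work $16$. Thus the factor $4/3$ is attained.

For $G=12$, the least work is $16$, although the nonbasic force system with $\Lambda=1/2$ has $F=15$. The restriction to $\mathcal B$ in Theorem 5.1 is therefore essential.

**Example 9.2.** Suppose that (A3) fails. By continuity, there are $\sigma_1,\sigma_2>0$ with
$$h(\sigma_1)+h(\sigma_2)<2h\big((\sigma_1+\sigma_2)/2\big).$$
Load the two bars above by $\sigma_1$ and $\sigma_2$, move the contact to a separate unloaded node, and take $V=2$ and $G=0$. There is only one force system, and $F^*$ equals the right-hand side. The design $t=(1,1)$ has work equal to the left-hand side. Hence (A3) describes exactly the laws for which Theorem 5.1 holds on all ground structures.

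**Example 9.3.** Let $n=m=z=1$, $\gamma_1=W=1$, $f=-1$, and $G=-2$. The only basic force system is $(s,\Lambda)=(-1,0)$, so $F^*=1$. Every admissible state has $u\le-2$ and work at least $2$. Thus Theorem 5.1(a) fails for negative $G$.

**Example 9.4.** Take one bar and two contact regions, with
$$\gamma_1=(1,0)^T,\quad W_1=(0,1)^T,\quad W_2=(-3/5,4/5)^T,\quad f=(1/4,1)^T,\quad G=(3/4,0)^T.$$
The basic force systems $(s,\Lambda_1,\Lambda_2)$ are $(1/4,1,0)$ and $(1,0,5/4)$, with $F=13/16$ and $F=1$.

A state carrying the first has $u_2=3/4$. The second obstacle then forces $u_1\ge1$, so the work is at least $1$. By (8), a state carrying the second also has work at least $1$. Lemma 4.1 gives $\operatorname{opt}(\mathcal C_G)\ge1>F^*$. Thus Theorem 5.1(a) fails for two prescribed gap volumes.
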